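# THE DIMENSION-FREE DETERMINISTIC GRADIENT COMPLEXITY OF LINEARLY CONSTRAINED NON-LIPSCHITZ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over a polyhedron of a smooth data term plus a regularizer $\sum_i\varphi(|d_i^Tx|^p)$, where $0<p<1$, $\varphi$ is concave and the vectors $d_i$ are arbitrary. Bian and Chen reach an $\epsilon$ scaled first order stationary point in $O(\epsilon^{-2})$ iterations, each using one gradient and one strongly convex quadratic program. We give an inertial method with iterations of the same kind. Suppose that, in addition to their assumptions, the second derivatives of the data term and of $\varphi$ are $\nu$-Hölder continuous. Then the method needs
$$O\big(\epsilon^{-\max\{(14+p)/8,\ (4+3\nu)/(2+2\nu)\}}\big)$$
iterations. For the constrained $l_2$-$l_p$ problem this is $O(\epsilon^{-7/4-p/8})$. Under their assumptions alone ($\nu=0$) it is $O(\epsilon^{-2})$. Given bounds on the smoothness constants, the norm of the matrix with rows $d_i^T$ and the initial gap, the estimate is independent of the dimension, the number of terms and the constraints. For $\varphi(s)=s$ we prove that no deterministic method using values and gradients of the data term has such a uniform estimate with a smaller exponent.

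**Key words.** non-Lipschitz optimization, linear constraints, quadratic regularization, momentum, worst-case complexity, lower bound

**AMS subject classifications.** 90C30, 90C26, 90C60, 65K05

## 1. Introduction

The subject of this paper is the problem
$$
\begin{aligned}
\min\quad & f(x):=\Theta(x)+\sum_{i=1}^m\varphi(|d_i^Tx|^p)\\
\text{s.t.}\quad & x\in\Omega:=\{x: Ax\le b\}.
\end{aligned}\tag{1.1}
$$
Here $0<p<1$, the data term $\Theta:\mathbb R^n\to\mathbb R_+$ is smooth, and $\varphi:\mathbb R_+\to\mathbb R_+$ is continuous and concave with $\varphi(0)=0$. No structure is imposed on $D=(d_1,\dots,d_m)^T$, $A$ or $b$. In image restoration, $\Theta$ is usually a least squares term, $D$ is a difference operator, and $\Omega$ keeps the gray levels in range. A least squares term with linear $\varphi$ gives the constrained $l_2$-$l_p$ problem.

Bian and Chen [1] introduced $\epsilon$ scaled first order stationary points of (1.1). Their main result [1, Theorem 4.1] is that a smoothing quadratic regularization (SQR) algorithm finds one in $O(\epsilon^{-2})$ iterations. Smaller exponents have since been obtained for related models by using higher derivatives. Chen, Toint and Wang [6] need $O(\epsilon^{-(k+1)/k})$ evaluations of derivatives up to an odd order $k$, with either a restriction on the feasible set or non-Lipschitz subproblems. Chen and Toint [5] treat group sparsity terms in the same spirit. Haeser, Liu and Ye [9] allow singularities on the boundary of the feasible set, and obtain $O(\epsilon^{-2})$ with gradients and $O(\epsilon^{-3/2})$ with Hessians. With gradients alone, these results do not go below the exponent 2.

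For smooth unconstrained problems, gradients alone can do better. A Lipschitz Hessian permits the rate $\epsilon^{-7/4}$, first obtained up to a logarithm in [2] and without it in [12]. Zhou [15] proved this rate optimal. Marumo and Takeda [13] obtain the exponent $(4+3\nu)/(2+2\nu)$ for a $\nu$-Hölder Hessian. With constraints, Jiang et al. [11] reach $O(\epsilon^{-7/4})$ for smooth problems under the linear independence constraint qualification, while an $\epsilon^{-2}$ barrier is reported in [16]. The stationarity measure therefore has to be specified, and we use that of [1] throughout. The accelerated bounds just listed do not apply to (1.1), because the derivatives of the regularizer are unbounded. To our knowledge, no dimension-free gradient bound with exponent below 2 was known for (1.1).

We determine the optimal exponent. For $\nu\in[0,1]$ put
$$
\chi=\min\Big\{\frac{2-p}{8},\ \frac{\nu}{2+2\nu}\Big\},\qquad\text{so that}\qquad
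2-\chi=\max\Big\{\frac{14+p}{8},\ \frac{4+3\nu}{2+2\nu}\Big\}.\tag{1.2}
$$
The value $\nu=0$ stands for the assumptions of [1]. A value $\nu>0$ adds $\nu$-Hölder continuity of $\nabla^2\Theta$ and $\varphi''$.

* **Upper bound (Theorem 4.1).** An inertial quadratic regularization (IQR) algorithm finds an $\epsilon$ scaled first order stationary point in $O(\epsilon^{-(2-\chi)})$ iterations. As in SQR, an iteration uses one gradient of $\Theta$ and one strongly convex quadratic program. The algorithm does not need to know $\nu$ or any smoothness constant. The exponent is below 2 for every $\nu>0$, and equals $7/4+p/8$ for the $l_2$-$l_p$ problem.
* **Lower bound (Theorem 5.1).** For $\varphi(s)=s$, the exponent $2-\chi$ is optimal among bounds that are uniform in the dimension and in $\|D\|\le1$, for deterministic methods that access $\Theta$ through values and gradients. The exponent $7/4+p/8$ is already forced by strongly convex quadratic $\Theta$ and bound constraints.

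In this model, then, the non-Lipschitz term costs exactly a factor $\epsilon^{-p/8}$ over the smooth rate $\epsilon^{-7/4}$. Moreover, the exponent 2 cannot be lowered without some assumption beyond those of [1].

Several ingredients are borrowed. Freezing small terms comes from [6]. Restarted momentum with averaging comes from [12, 13], and bounded steps with gradients near midpoints come from [8, 10]. The local norm is modeled on self-concordance [14]. The strong negative curvature of $t^p$ near zero also underlies the lower bound theory of [7]. Our hard instances use a resisting oracle as in [3, 4] and path Laplacian blocks as in [15].

The upper bound adds a dichotomy: a point that is nearly stationary in the local norm is either nearly stationary in the Euclidean norm or has a feasible descent direction of strong negative curvature. The lower bound adds a chain whose only nonquadratic part is the regularizer, and a way of hiding this chain although the method knows $D$ and $\Omega$.

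Section 2 fixes the stationarity notion and gives a stopping test. Section 3 presents the algorithm and analyzes one cycle. Section 4 proves the upper bound, and Section 5 proves the lower bound.

**Notations.** The Euclidean and spectral norms are written $\|\cdot\|$. For a positive definite $M$, we put $\|s\|_M=(s^TMs)^{1/2}$ and $\|v\|_*=(v^TM^{-1}v)^{1/2}$. The semidefinite order is written $\preceq$. Throughout, $\epsilon\in(0,1]$.

## 2. Scaled first order stationary points

Let $\Phi(t)$ be the derivative of $\varphi(|t|^p)$ for $t\ne0$, and let $\Phi(0)=0$. For $x\in\mathbb R^n$ put
$$
J_x=\{i:|d_i^Tx|>\epsilon\},\qquad S_x=\{s: d_i^Ts=0\ \text{ for all } i\notin J_x\},
$$
and let $\Pi_x$ be the orthogonal projector onto $S_x$.

**Definition 2.1.** A point $x\in\Omega$ is an *$\epsilon$ scaled first order stationary point* of (1.1) if some $\gamma\ge0$ satisfies
$$
\Big\|\Pi_x\Big(\nabla\Theta(x)+\sum_{i=1}^m\Phi(d_i^Tx)d_i+A^T\gamma\Big)\Big\|\le\epsilon,\qquad \gamma^T(b-Ax)\le\epsilon.\tag{2.1}
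$$

In [1, Definition 2.3] the residual $v$ is measured by $\|Z^Tv\|_\infty$, where the columns of $Z$ are an orthonormal basis of $S_x$. The maximum of this quantity over all such $Z$ is $\|\Pi_xv\|$. So (2.1) is their condition imposed for every basis, which is the Euclidean version in [1, Remark 4.1].

For $z\in\Omega$ we freeze the small terms by defining
$$
P_z=\Omega\cap(z+S_z),\qquad g_z(x)=\nabla\Theta(x)+\sum_{i\in J_z}\Phi(d_i^Tx)d_i .
$$

**Lemma 2.2.** *Let $\bar x\in P_z$, let $s$ solve*
$$
\min\Big\{\langle g_z(\bar x),s\rangle+\frac\epsilon2\|s\|^2:\ \bar x+s\in P_z\Big\},\tag{2.2}
$$
*and put $\varrho=-\langle g_z(\bar x),s\rangle$. If $\varrho\le\epsilon$, then $\bar x$ is an $\epsilon$ scaled first order stationary point. If $\varrho>\epsilon$, then $\varrho\ge\epsilon\max\{1,\|s\|\}$.*

*Proof.* The constraints of (2.2) are linear, so there is $\gamma\ge0$ with
$$
g_z(\bar x)+\epsilon s+A^T\gamma\in S_z^\perp,\qquad \gamma^T(b-A\bar x-As)=0 .
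$$
Taking the inner product with $s\in S_z$ gives
$$
\varrho=\epsilon\|s\|^2+\gamma^T(b-A\bar x),
$$
where both terms are nonnegative. This proves the second claim.

If $\varrho\le\epsilon$, then $\|s\|\le1$ and $\gamma^T(b-A\bar x)\le\epsilon$. For $i\notin J_z$ we have $d_i^T\bar x=d_i^Tz$, so $S_{\bar x}\subseteq S_z$. Hence $\Pi_{\bar x}$ annihilates $S_z^\perp$, which contains $d_i$ for $i\notin J_z$. The projected vector in (2.1) therefore equals $-\epsilon\Pi_{\bar x}s$, whose norm is at most $\epsilon$. $\square$

## 3. Inertial quadratic regularization method

We use the following assumption, with $\nu\in[0,1]$, $L\ge1$ and $\alpha>0$.

**Assumption $(A_\nu)$.**

* $\nabla\Theta$ is $L$-Lipschitz on $\mathbb R^n$, and $\|D\|\le L$.
* On $(0,\infty)$, the function $\varphi$ is concave, differentiable and not identically zero, $0\le\varphi'\le\alpha$, and $\varphi'$ is $\alpha$-Lipschitz.
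* If $\nu>0$, then $\Theta$ and $\varphi$ are twice differentiable and, for all $x,y\in\mathbb R^n$ and $s,t>0$,
$$\|\nabla^2\Theta(x)-\nabla^2\Theta(y)\|\le L\|x-y\|^\nu,\qquad|\varphi''(s)-\varphi''(t)|\le\alpha|s-t|^\nu .$$

Assumption $(A_0)$ is the setting of [1, Section 3]. Excluding $\varphi\equiv0$ loses nothing, since we may take $D=0$ instead.

### 3.1. Local approximation

Fix $z\in\Omega$, a number $\beta\ge2$ and an integer $K\ge1$. Write $J,P,g$ for $J_z,P_z,g_z$, and define
$$
w(t)=2p(1-p)\varphi'(t^p)t^{p-2},\qquad M=\beta I+\sum_{i\in J}w(|d_i^Tz|)\,d_id_i^T,\tag{3.1}
$$
$$
V=\frac{\epsilon K}{4\sqrt\beta},\qquad R=KV,\qquad \delta=\frac{V}{16K}=\frac{R}{16K^2}.\tag{3.2}
$$
A cycle of the algorithm will take up to $K$ steps of $M$-length at most $V$. Note that $\delta R=V^2/16\le R^2/16$.

The next lemma says that $f$ is almost quadratic in the region that a cycle visits. Its matrix $H$ is used only in the analysis.

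**Lemma 3.1.** *Assume $(A_\nu)$. There is a power of two $\beta_*\ge2$, depending only on $p,\varphi,\alpha,L$, with the following property. If $\beta\ge\beta_*$ and $K\le\epsilon^{-\chi}$, then $24R^2\le\epsilon$, and there is a symmetric matrix $H$ with*
$$
-M\preceq H\preceq\tfrac32\beta I-\tfrac12M\preceq M\tag{3.3}
$$
*such that $q(x)=\langle g(z),x-z\rangle+\frac12(x-z)^TH(x-z)$ satisfies*
$$
\|g(x)-\nabla q(x)\|_*\le\delta,\qquad|f(x)-f(z)-q(x)|\le\delta\|x-z\|_M\tag{3.4}
$$
*for all $x\in z+S_z$ with $\|x-z\|_M\le6R$.*

*Proof.* The letter $C$ denotes constants depending only on $p,\varphi,\alpha,L$. Replacing $d_i$ by $-d_i$ changes none of $f,g,M$, so we may assume $t_i:=d_i^Tz>\epsilon$ for $i\in J$.

*Step 1: a scalar expansion.* If $\nu>0$, put $H_\Theta=\nabla^2\Theta(z)$ and $\kappa=\varphi''$. If $\nu=0$, put $H_\Theta=0$ and $\kappa=0$. In both cases $\|H_\Theta\|\le L$, $-\alpha\le\kappa\le0$, and
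$$
\|\nabla\Theta(z+s)-\nabla\Theta(z)-H_\Theta s\|\le L\|s\|^{1+\nu},\qquad
|\varphi'(u')-\varphi'(u)-\kappa(u)(u'-u)|\le\alpha|u'-u|^{1+\nu}.
$$
For $t>0$ define
$$
h(t)=-\tfrac12w(t)+p^2\kappa(t^p)t^{2p-2}.
$$
Let $\tau=tv$ with $|v|\le1/2$. With absolute implied constants,
$$
(1+v)^{p-1}=1+(p-1)v+O(v^2),
$$
$$
\varphi'((t+\tau)^p)=\varphi'(t^p)+p\kappa(t^p)t^pv+O\big(\alpha t^pv^2+\alpha t^{p(1+\nu)}|v|^{1+\nu}\big).
$$
The product of the two left sides, multiplied by $pt^{p-1}$, is $\Phi(t+\tau)$. Hence
$$
|\Phi(t+\tau)-\Phi(t)-h(t)\tau|\le C\big[(t^{p-3}+t^{2p-3})\tau^2+t^{(p-1)(2+\nu)}|\tau|^{1+\nu}\big].\tag{3.5}
$$

*Step 2: the weights.* Put $\omega(t)=w(t)+\beta/L^2$ and $\omega_i=\omega(t_i)$. Since $\|D\|\le L$,
$$
\sum_{i\in J}\omega_id_id_i^T\preceq M,\qquad\text{and therefore}\qquad
\Big\|\sum_{i\in J}e_id_i\Big\|_*^2\le\sum_{i\in J}\frac{e_i^2}{\omega_i}\quad\text{for all reals } e_i.\tag{3.6}
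$$
As $\varphi$ is concave, nondecreasing and nonconstant, there is $t_*\in(0,1]$ with $\varphi'(t_*^p)>0$. For $t\le t_*$ we have $\omega(t)\ge c_*t^{p-2}$, where $c_*=2p(1-p)\varphi'(t_*^p)$. For all $t$ we have $\omega(t)\ge\beta/L^2$. Treating $t\le t_*$ and $t>t_*$ separately gives
$$
\frac{t^{p-2}}{\omega(t)}\le C,\qquad\frac1{t\sqrt{\omega(t)}}\le C\epsilon^{-p/2}\qquad(t>\epsilon).\tag{3.7}
$$
Similarly, for every $\hat t\in(0,t_*]$,
$$
\vartheta:=\sup_{t>0}\frac{t^{2p-2}}{\omega(t)}\le\max\Big\{\frac{\hat t^{\,p}}{c_*},\ \frac{L^2\hat t^{\,2p-2}}{\beta}\Big\}.
$$
Thus $\vartheta\to0$ as $\beta\to\infty$. We take $\beta_*$ so large that $\beta\ge\beta_*$ implies $\beta\ge2L$ and $\vartheta\le\min\{1,1/(4\alpha)\}$.

*Step 3: the matrix.* Let $H=H_\Theta+\sum_{i\in J}h(t_i)d_id_i^T$. We have $-\frac12w-\frac14\omega\le h\le-\frac12w$. By (3.1) and (3.6),
$$
-LI-\tfrac12(M-\beta I)-\tfrac14M\preceq H\preceq LI-\tfrac12(M-\beta I).
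$$
Together with $\beta\ge2L$ and $M\succeq\beta I$, this gives (3.3).

*Step 4: the remainder.* The bound $K\le\epsilon^{-\chi}$ gives $\epsilon K^4\le\epsilon^{p/2}$ and $\epsilon^\nu K^{2+2\nu}\le1$. Since $R=\epsilon K^2/(4\sqrt\beta)$,
$$
R^2\le\frac{\epsilon^{1+p/2}}{16\beta},\qquad\epsilon^{-p/2}RK^2\le\beta^{-1/2},\qquad R^\nu K^2\le1.\tag{3.8}
$$
In particular $24R^2\le\epsilon$.

Let $x=z+s$ with $s\in S_z$ and $\|s\|_M\le6R$. For $i\in J$ put $\tau_i=d_i^Ts$ and $\xi_i=\sqrt{\omega_i}\,|\tau_i|$. Then $\sum_i\xi_i^2\le36R^2$ by (3.6). By (3.7) and (3.8),
$$
|\tau_i|/t_i\le C\epsilon^{-p/2}R\le C\beta^{-1/2}\le1/2
$$
once $\beta_*$ is large enough. So (3.5) applies to $e_i=\Phi(t_i+\tau_i)-\Phi(t_i)-h(t_i)\tau_i$ and yields
$$
\frac{|e_i|}{\sqrt{\omega_i}}\le C\bigg[\frac{t_i^{p-2}+t_i^{2p-2}}{\omega_i}\cdot\frac{\xi_i^2}{t_i\sqrt{\omega_i}}+\Big(\frac{t_i^{2p-2}}{\omega_i}\Big)^{1+\nu/2}\xi_i^{1+\nu}\bigg]\le C\big(\epsilon^{-p/2}R+\vartheta R^\nu\big)\xi_i .
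$$
Since $M\succeq\beta I$, the remainder of $\nabla\Theta$ has dual norm at most $L\beta^{-1}(6R)^{1+\nu}$. Using (3.6) and then (3.8), we obtain
$$
\|g(x)-\nabla q(x)\|_*\le C\big[\epsilon^{-p/2}R+(\vartheta+\beta^{-1})R^\nu\big]R\le C(\beta^{-1/2}+\vartheta)\frac{R}{K^2}.
$$
This is at most $\delta$ for large $\beta_*$.

On the segment from $z$ to $x$, the terms with $i\notin J$ are constant and the arguments of the other terms stay positive. So the derivative of $f$ along the segment is $\langle g,s\rangle$. Integration gives the second inequality in (3.4). $\square$

### 3.2. The algorithm

Consider all pairs $(\beta,K)$ of powers of two with $\beta\ge2$ and $1\le K\le\epsilon^{-1/4}$. List them in order of nondecreasing $\beta/K$, breaking ties by any fixed rule. This is possible because only finitely many pairs have ratio below a given number.

**IQR Algorithm.**

**Step 0: Initialization.** Given $z^0\in\Omega$, set $z=z^0$ and take the first pair $(\beta,K)$ of the list.

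**Step 1: Start of a cycle.** Form $P,g,M,V,R$ from $z,\beta,K$. Set $x_0=z$ and $v_0=0$.

**Step 2: Inertial steps.** For $k=0,\dots,K-1$, set $y_k=x_k+\frac12v_k$ and compute
$$
u_k=\arg\min\Big\{\langle g(y_k),u\rangle+\tfrac12\|u-v_k\|_M^2:\ x_k+u\in P\Big\},\tag{3.9}
$$
$$
\theta_k=\frac{V}{\max\{V,\|u_k\|_M\}},\qquad v_{k+1}=\theta_ku_k,\qquad x_{k+1}=x_k+v_{k+1}.
$$
As soon as $f(x_{k+1})\le f(z)-V^2/8$, replace $z$ by $x_{k+1}$ and go to Step 1.

**Step 3: Stopping test.** Set $\bar x=\frac1K\sum_{k=0}^{K-1}y_k$, and compute $s$ and $\varrho$ as in Lemma 2.2. If $\varrho\le\epsilon$, return $\bar x$.

**Step 4: Negative curvature step.** Set $x^+=\bar x+\min\{1,5R/\|s\|_M\}\,s$. If $f(x^+)\le f(z)-V^2/8$, replace $z$ by $x^+$. Otherwise keep $z$ and move to the next pair of the list. Go to Step 1.

A cycle is *successful* if it replaces $z$, and it *fails* if it moves to the next pair. An *iteration* is one solution of (3.9) or (2.2). It uses one gradient and at most one new value of $\Theta$.

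All $x_k$ lie in $P$ by convexity. Moreover,
$$
\bar x=\frac1K\Big(\sum_{k=0}^{K-1}x_k+\frac{x_{K-1}-x_0}{2}\Big)
$$
is a convex combination of $x_0,\dots,x_{K-1}$. So $\bar x$ and $x^+$ lie in $P$, and the algorithm is well defined. The points $y_k$ lie in $z+S_z$. Since $\|v_k\|_M\le V$,
$$
\|x_k-z\|_M,\quad\|y_k-z\|_M,\quad\|\bar x-z\|_M,\quad\|x_k-\bar x\|_M\ \le\ R.\tag{3.10}
$$

In the next three lemmas we assume $(A_\nu)$ and consider a cycle with $\beta\ge\beta_*$ and $K\le\epsilon^{-\chi}$.

**Lemma 3.2.** *If the cycle reaches Step 3, then $\theta_k=1$ for $0\le k<K$, and*
$$
|\langle g(z),x_k-z\rangle|\le R^2\qquad(0\le k\le K).\tag{3.11}
$$

*Proof.* The optimality condition of (3.9) is
$$
\langle g(y_k)+M(u_k-v_k),\ x-x_k-u_k\rangle\ge0\qquad(x\in P).\tag{3.12}
$$
Take $x=x_k$ and multiply by $\theta_k$. Since $\langle Mu_k,v_{k+1}\rangle\ge\|v_{k+1}\|_M^2$, we get
$$
\langle g(y_k),v_{k+1}\rangle\le-\langle M(v_{k+1}-v_k),v_{k+1}\rangle .
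$$
Put $\widetilde M=M-\frac12H$, so that $\widetilde M\succeq\frac12M$ by (3.3). The midpoint rule is exact for the quadratic $q$. With (3.4) it gives
$$
\begin{aligned}
q(x_{k+1})-q(x_k)&=\big\langle\nabla q(y_k)+\tfrac12H(v_{k+1}-v_k),\,v_{k+1}\big\rangle\\
&\le\delta V-\langle\widetilde M(v_{k+1}-v_k),v_{k+1}\rangle\\
&\le\delta V-\tfrac12\|v_{k+1}\|_{\widetilde M}^2+\tfrac12\|v_k\|_{\widetilde M}^2 .
\end{aligned}
$$
Summing, and using $q(x_0)=0$ and $v_0=0$, we obtain
$$
q(x_k)\le\delta R-\tfrac14\|v_k\|_M^2\qquad(0\le k\le K).\tag{3.13}
$$
If $\theta_k<1$, then $\|v_{k+1}\|_M=V$. By (3.4) and (3.13),
$$f(x_{k+1})-f(z)\le2\delta R-V^2/4=-V^2/8,$$
so the cycle would have ended in Step 2. Hence every $\theta_k$ equals 1.

Because the cycle did not end in Step 2, we also have $f(x_k)>f(z)-V^2/8$. Thus $-V^2/8-\delta R\le q(x_k)\le\delta R$, and so $|q(x_k)|\le3R^2/16$. The quadratic part of $q(x_k)$ is at most $R^2/2$ in absolute value. This proves (3.11). $\square$

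**Lemma 3.3.** *If the cycle reaches Step 3, then $q(\bar x)\le\frac32R^2$ and*
$$
\langle g(\bar x),x-\bar x\rangle\ge-\frac{9\epsilon}{32\sqrt\beta}\|x-\bar x\|_M-6R^2\qquad(x\in P).\tag{3.14}
$$

*Proof.* By convexity, (3.11) also holds at $\bar x$. Together with (3.3) and (3.10), this bounds $q(\bar x)$.

Put $a_k=g(y_k)+M(v_{k+1}-v_k)$. By (3.3), $\|Hv\|_*\le\|v\|_M$ for all $v$. So (3.4) and (3.10) give
$$
\|a_k-g(z)\|_*\le\delta+R+2V\le4R .
$$
Since $\theta_k=1$, inequality (3.12) reads $\langle a_k,x-x_{k+1}\rangle\ge0$. For $x\in P$ it follows that
$$
\langle a_k,x-\bar x\rangle\ge\langle g(z),x_{k+1}-\bar x\rangle+\langle a_k-g(z),x_{k+1}-\bar x\rangle\ge-2R^2-4R^2 .
$$
The same lower bound holds for the average
$$
\bar a=\frac1K\sum_{k=0}^{K-1}a_k=\frac1K\sum_{k=0}^{K-1}g(y_k)+\frac1KMv_K .
$$
As $\nabla q$ is affine, the average of the vectors $\nabla q(y_k)$ is $\nabla q(\bar x)$. Hence
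$$
\|\bar a-g(\bar x)\|_*\le2\delta+\frac VK=\frac{9\epsilon}{32\sqrt\beta},
$$
and (3.14) follows. $\square$

Inequality (3.14) does not imply (2.1), because $M$ may have eigenvalues of order $\epsilon^{p-2}$. However, the directions in which $M$ is much larger than $\beta I$ are directions of negative curvature. Step 4 exploits this.

**Lemma 3.4.** *The cycle does not fail.*

*Proof.* Suppose that the cycle reaches Step 4, so that $\varrho>\epsilon\ge24R^2$. Taking $x=\bar x+s$ in (3.14) gives
$$\tfrac34\varrho\le\frac{9\epsilon}{32\sqrt\beta}\|s\|_M .$$
By Lemma 2.2,
$$
\|s\|_M\ge\tfrac83\sqrt\beta\,\max\{1,\|s\|\}.
$$
This has two consequences. First, $\|s\|_M>5R$ because $R^2\le1/24$, so $\|x^+-\bar x\|_M=5R$. Second, by (3.3),
$$
s^THs\le\Big(\frac{27}{128}-\frac12\Big)\|s\|_M^2\le-\frac14\|s\|_M^2 .
$$
Since $\langle g(\bar x),s\rangle<0$, (3.4) gives $\langle\nabla q(\bar x),x^+-\bar x\rangle\le5\delta R$. Also $\|x^+-z\|_M\le6R$. Therefore
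$$
f(x^+)-f(z)\le q(x^+)+6\delta R\le\frac32R^2-\frac{25}{8}R^2+11\delta R\le-\frac{15}{16}R^2\le-\frac{V^2}{8}.
$$
So the cycle is successful. $\square$

## 4. Worst-case complexity analysis

**Theorem 4.1.** *Let $0<p<1$, and assume $(A_\nu)$ for some $\nu\in[0,1]$. Let $z^0\in\Omega$ satisfy $f(z^0)-\inf_\Omega f\le\Delta$. For every $\epsilon\in(0,1]$, the IQR algorithm returns an $\epsilon$ scaled first order stationary point of (1.1) after at most*
$$
512\,\beta_*\,\Delta\,\epsilon^{-\max\left\{\frac{14+p}{8},\ \frac{4+3\nu}{2+2\nu}\right\}}+4\epsilon^{-1/4}\log_2\big(\beta_*\epsilon^{-1/4}\big)\tag{4.1}
$$
*iterations, where $\beta_*$ depends only on $p,\varphi,\alpha,L$.*

*Proof.* By Lemma 2.2, any returned point satisfies Definition 2.1, whichever pair is in use.

Let $K_*$ be the largest power of two not exceeding $\epsilon^{-\chi}$. Since $\chi\le1/4$, the pair $(\beta_*,K_*)$ is in the list. By Lemma 3.4 the algorithm never moves past it. Every pair that is used therefore satisfies
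$$
\beta/K\le\beta_*/K_*\le2\beta_*\epsilon^{\chi}.\tag{4.2}
$$

A cycle has at most $K+1\le2K$ iterations. A successful cycle lowers $f(z)$ by at least $V^2/8=\epsilon^2K^2/(128\beta)$. Its number of iterations per unit of decrease is thus at most
$$
\frac{256\beta}{K\epsilon^2}\le512\beta_*\epsilon^{\chi-2}.
$$
The value $f(z)$ never increases, and its total decrease is at most $\Delta$. By (1.2), the successful cycles contribute at most the first term of (4.1).

Each pair accounts for at most one other cycle, namely a failed cycle or the final one. By the first inequality of (4.2), $\beta\le\beta_*\epsilon^{-1/4}$, so $\beta$ takes at most $\log_2(\beta_*\epsilon^{-1/4})$ values. For each value, the sum of $2K$ over the list is at most $4\epsilon^{-1/4}$. This gives the second term. $\square$

**Corollary 4.2.** *Let $0<p<1$ and $\Theta(x)=\|Bx-c\|^2$. Let $\varphi(s)=\lambda s$ or $\varphi(s)=\lambda s/(2+s)$, with $\lambda>0$. For all $D$, $A$, $b$ and every feasible starting point, the IQR algorithm finds an $\epsilon$ scaled first order stationary point in $O(\epsilon^{-7/4-p/8})$ iterations. The constant depends only on $p$, $\lambda$ and upper bounds for $\|B\|$, $\|D\|$ and $\Delta$.*

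*Proof.* Assumption $(A_1)$ holds, and $(14+p)/8>7/4$. $\square$

These are the two potentials used in the experiments of [1]. For $p=1/2$ the exponent is $29/16$.

**Remark 4.1.** The exponent in (4.1) equals $7/4+p/8$ as soon as $\nu\ge(2-p)/(2+p)$. The term $p/8$ comes from the factor $\epsilon^{-p/2}$ in (3.7). This factor is the order of the third derivative of $t^p$ at $t=\epsilon$, measured in the norm given by the magnitude of the second derivative.

**Remark 4.2.** As in [1], we count quadratic programs and assume that they are solved exactly. The bound [1, (4.10)] contains the smoothed initial value, which can exceed $f(z^0)$ by a multiple of $m$. The bound (4.1) has no such term, even for $\nu=0$. On the other hand, the proof in [1] gives a complementarity error of at most $\epsilon^2$, which is stronger than their definition requires. We guarantee the tolerance $\epsilon$ of the definition, and Lemma 3.4 uses it. We do not treat the Lipschitz case $p=1$.

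## 5. Lower complexity bound

A *deterministic method* is given $n,p,\varphi,D,A,b,z^0,\epsilon$ and the constants of the problem class. It may query $(\Theta(x),\nabla\Theta(x))$ at any points of $\mathbb R^n$, may compute without limit between queries, and finally returns a point. SQR and IQR are methods of this kind, with at most two queries per iteration after the initial one.

**Theorem 5.1.** *Let $0<p<1$, $\nu\in[0,1]$, $\Delta>0$ and $\varphi(s)=s$. There are $c=c(p)>0$ and $\epsilon_0=\epsilon_0(p,\Delta)>0$ such that the following holds for every $\epsilon\le\epsilon_0$ and every deterministic method. There are two instances of (1.1), each with bound constraints only, satisfying $(A_\nu)$ with $L=\alpha=1$ and $f(z^0)-\inf_\Omega f\le\Delta$, such that:*

1. *On the first, $\Theta$ is a strongly convex quadratic, and the method does not return an $\epsilon$ scaled first order stationary point with fewer than $c\Delta\epsilon^{-(14+p)/8}$ queries.*
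2. *On the second, the method does not return such a point with fewer than $c\Delta\epsilon^{-(4+3\nu)/(2+2\nu)}$ queries.*

Both parts come from one construction. The notation introduced below is local to this section.

### 5.1. A monotone chain

Let $0<\mu\le2^{-10}$, let $T\ge1$ be an integer, and put
$$
a=\frac{20\epsilon}{\mu},\qquad\ell=\Big\lfloor\frac1{15\sqrt\mu}\Big\rfloor .
$$
Let $\Lambda$ be $1/8$ times the Laplacian of the path with $3\ell$ vertices. Let $e_-$ and $e_+$ be the indicator vectors of the first and last $\ell$ vertices, normalized to unit length. Put $\Gamma=\mu I+\Lambda$.

The eigenvalues of $\Lambda$ are $\frac12\sin^2(\pi j/(6\ell))$ for $0\le j<3\ell$. So $0\preceq\Lambda\preceq\frac12I$, the kernel consists of the constant vectors, and the nonzero eigenvalues are at least $1/(18\ell^2)\ge12\mu$. Splitting off the constant components of $e_\pm$ gives
$$
\tfrac14=\tfrac13-\tfrac1{12}\le\mu\,e_+^T\Gamma^{-1}e_-\le1,\qquad0\le\mu\,e_\pm^T\Gamma^{-1}e_\pm\le1.\tag{5.1}
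$$

For $\zeta\in\mathbb R^T$ and $\xi=(\xi_1,\dots,\xi_T)\in(\mathbb R^{3\ell})^T$, define
$$
Q(\zeta,\xi)=\sum_{i=1}^T\Big[\tfrac12\xi_i^T\Lambda\xi_i-4\mu\langle\zeta_{i-1}e_-+\zeta_ie_+,\ \xi_i\rangle\Big],\qquad\zeta_0:=a .
$$
We write $x=(y,u)\in\mathbb R^N\times\mathbb R^{N'}$ for the displacement from $z^0$, and substitute
$$\zeta=W^Ty,\qquad\xi=U^Tu .$$
For $0<\eta\le1/16$, call $(U,W)$ *$\eta$-admissible* if $U$ has orthonormal columns and $\|W-E\|\le\eta$, where the columns of $E$ are coordinate vectors with distinct indices $j_1,\dots,j_T$. For such a pair, the Hessian of $Q$ with respect to $x$ has norm at most
$$\tfrac12+4\sqrt2(1+\eta)\mu\le\tfrac12+7\mu .$$

Let $G\in C^2[0,\infty)$ satisfy
$$
G(0)=G'(0)=0,\quad G''\ge0\ \text{is nondecreasing},\quad G''(a)\le\mu,\quad G''(1024a)\ge256\mu.\tag{5.2}
$$
Then $G\ge0$, $G'$ is convex, and $G(t)\ge128\mu\max\{t-1024a,0\}^2$. Hence
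$$
G'(t)\le\mu t\ \text{ on }[0,a],\qquad tG'(t)\ge2G(t),\qquad G(t)\ge64\mu t^2-2^{27}\mu a^2.\tag{5.3}
$$
Up to a constant, the objective of both instances will be
$$
F(x)=\sum_{j=1}^NG(y_j)+\frac\mu2\|x\|^2+Q(W^Ty,U^Tu),\qquad y\ge0 .
$$
Note that $F(0)=0$.

**Lemma 5.2.** *If $(U,W)$ is $\eta$-admissible, then*
$$
Q(W^Ty,U^Tu)\ge-\frac\mu4\|x\|^2-64\mu\|E^Ty\|^2-16\mu a^2\qquad\text{for all }x,\tag{5.4}
$$
$$
F(x)\ge\frac\mu4\|x\|^2-2^{28}T\mu a^2\qquad\text{whenever }y\ge0.\tag{5.5}
$$

*Proof.* The vectors $e_\pm$ are orthonormal, so
$$
4\mu|\langle\zeta_{i-1}e_-+\zeta_ie_+,\xi_i\rangle|\le\frac\mu4\|\xi_i\|^2+16\mu(\zeta_{i-1}^2+\zeta_i^2).
$$
Sum over $i$, and use $\|\xi\|\le\|u\|$, $\|\zeta\|^2\le2\|E^Ty\|^2+2\eta^2\|y\|^2$ and $64\eta^2\le1/4$. This gives (5.4). For (5.5), apply the last inequality of (5.3) at the indices $j_1,\dots,j_T$, and use $G\ge0$ at the others. $\square$

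**Lemma 5.3.** *There is $\eta\in(0,1/16]$, depending only on $\epsilon,\mu,T$, with the following property. If $(U,W)$ is $\eta$-admissible and*
$$
y\ge0,\qquad\gamma\ge0,\qquad\|\nabla F(x)-(\gamma,0)\|\le\epsilon,\qquad\gamma^Ty\le\epsilon,\tag{5.6}
$$
*then $\zeta_T>0$.*

*Proof.* We first bound $\|x\|$. The function $F$ is the sum of $\sum_jG(y_j)$, a quadratic form, and the linear term $-4\mu a\langle e_-,\xi_1\rangle$. By (5.3) and (5.6),
$$
2F(x)-4\mu a\|x\|\le\langle\nabla F(x),x\rangle\le\epsilon\|x\|+\epsilon .
$$
With (5.5), this gives $\|x\|\le B$ for a number $B>0$ depending only on $\epsilon,\mu,T$. Take $\eta=\min\{1/16,\ \epsilon/(2B)\}$. Then $|\zeta_i-y_{j_i}|\le\epsilon/2$, and in particular $\zeta_i\ge-\epsilon/2$ for all $i$.

The $i$th block of $U^T\nabla_uF$ is
$$r_i=\Gamma\xi_i-4\mu(\zeta_{i-1}e_-+\zeta_ie_+),$$
and $\|r_i\|\le\epsilon$ by (5.6).

We show by induction that $\zeta_i\ge3a/4$. This holds for $i=0$. Assume it for $i-1$, and put $\xi_{T+1}=0$. Solving for $\xi_i$ and, if $i<T$, for $\xi_{i+1}$, we obtain from (5.1)
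$$
\langle e_+,\xi_i\rangle\ge\tfrac34a-2\epsilon-\epsilon/\mu,\qquad\langle e_-,\xi_{i+1}\rangle\ge-4\epsilon-\epsilon/\mu .
$$
The vector $\sigma=\nabla_\zeta Q$ therefore satisfies
$$
\sigma_i=-4\mu\big(\langle e_+,\xi_i\rangle+\langle e_-,\xi_{i+1}\rangle\big)\le-3\mu a+24\mu\epsilon+8\epsilon\le-3\mu a+\tfrac{17}2\epsilon .
$$
Also $\|\sigma\|\le8\mu\|\xi\|\le B$, so $(W\sigma)_{j_i}\le\sigma_i+\epsilon/2$. By (5.6),
$$
-\epsilon\le\frac{\partial F}{\partial y_{j_i}}=G'(y_{j_i})+\mu y_{j_i}+(W\sigma)_{j_i}.
$$
It follows that
$$G'(y_{j_i})+\mu y_{j_i}\ge3\mu a-10\epsilon=\tfrac52\mu a .$$
If $y_{j_i}\le a$, the left side is at most $2\mu a$ by (5.3). Hence $y_{j_i}>a$, and $\zeta_i\ge a-\epsilon/2\ge3a/4$. $\square$

### 5.2. Hiding the chain

The variables $y$ cannot be rotated freely, because the regularizer and the constraints act on their coordinates. We use many spare coordinates instead, so that a small perturbation of a coordinate vector is enough. With $\eta$ from Lemma 5.3, put
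$$
n_0=T(\ell+3),\qquad N'=3\ell T+n_0,\qquad N=T+\lceil Tn_0/\eta^2\rceil .
$$

**Lemma 5.4.** *Fix the data given to the method and a differentiable function $\Theta_0$. Consider the data terms*
$$
\Theta(z^0+x)=\Theta_0(x)+Q(W^Ty,U^Tu).\tag{5.7}
$$
*For every deterministic method there is an $\eta$-admissible pair $(U,W)$ such that, if the method returns a point after fewer than $n_0$ queries, then $\zeta_T=0$ at that point.*

*Proof.* Arrange the variables of $Q$ in $n_0$ levels. For $i=1,\dots,T$ in turn:

* the first $\ell$ entries of $\xi_i$ form one level;
* each of its $\ell$ middle entries forms one level;
* its last $\ell$ entries form one level;
* $\zeta_i$ forms one level.

Every quadratic monomial of $Q$ involves equal or adjacent levels, and the linear term lies in level 1. So if all variables of levels $\ge k$ vanish, the partial derivatives of $Q$ in levels $>k$ vanish.

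We run the method and choose the columns of $U$ and $W$ as it proceeds. Let $x^1,\dots,x^{n_0}$ be the displacements of its first $n_0$ points. The returned point counts as one of them and is repeated if necessary. Once $x^k$ is known, we choose the columns of level $k$ orthogonal to the corresponding parts of $x^1,\dots,x^k$, as follows.

Columns of $U$ are taken of unit length and also orthogonal to all other chosen columns of $U$. The value of $N'$ permits this.

For a column of $W$, let $\Pi$ be the orthogonal projector onto the span of $y^1,\dots,y^k$, and let $\mathbf e_j$ denote the coordinate vectors. Since $\sum_j\|\Pi\mathbf e_j\|^2\le n_0$, some index $j$ not used before has $\|\Pi\mathbf e_j\|^2\le n_0/(N-T)$. Take the column $\mathbf e_j-\Pi\mathbf e_j$. In the end
$$\|W-E\|^2\le\frac{Tn_0}{N-T}\le\eta^2,$$
so the pair is $\eta$-admissible.

For the final pair, all variables of levels $\ge k$ vanish at $x^k$. The value and gradient of (5.7) at $x^k$ therefore involve only columns of levels $\le k$, and these are chosen before the $k$th query is answered. So the run agrees with the run of the method on the final instance. Since $\zeta_T$ has level $n_0$, it vanishes at all $n_0$ points. $\square$

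### 5.3. Proof of Theorem 5.1

In each part we choose $\mu$, $G$, $\Theta_0$ and the data so that the following hold:

* $\Theta$ is given by (5.7), and $\Omega=\{z^0+x:y\ge0\}$ with $A=-(I_N,0)$;
* $f(z^0+x)-F(x)$ is constant on the feasible set;
* conditions (2.1) are exactly (5.6).

We take
$$
T=\Big\lfloor\frac{\Delta}{2^{28}\mu a^2}\Big\rfloor=\Big\lfloor\frac{\Delta\mu}{400\cdot2^{28}\epsilon^2}\Big\rfloor .
$$
Both choices of $\mu$ below are at least $\epsilon^{1/2}$ times a positive constant depending only on $p$. So $T\ge1$ for small $\epsilon$. By (5.5), $f(z^0)-\inf_\Omega f\le\Delta$. By Lemmas 5.3 and 5.4, for some admissible pair the method cannot return a point satisfying (2.1) with fewer than
$$
n_0=T(\ell+3)\ge c_0\,\Delta\sqrt\mu\,\epsilon^{-2}\tag{5.8}
$$
queries, where $c_0>0$ is an absolute constant.

*Part 1.* Put
$$
c_p=\frac{p(1-p)}4,\qquad\rho=2(2\epsilon)^{p/2},\qquad\mu=\Big(\frac{40c_p\epsilon}{\rho}\Big)^{1/2},
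$$
so that $a=\mu\rho/(2c_p)$. For small $\epsilon$ we have $512\mu\le c_p$, and hence $\mu\le2^{-10}$.

Let the first $N$ entries of $z^0$ equal $\rho$ and the others equal 0. Let
$$D=\frac{2\epsilon}{\rho}\,(I_N,0),$$
so that $\|D\|\le1$. At a feasible point, $d_j^T(z^0+x)=2\epsilon(1+y_j/\rho)>\epsilon$ for all $j$. The projector in (2.1) is therefore the identity.

Define
$$
G(t)=(2\epsilon)^p\Big[\Big(1+\frac t\rho\Big)^p-1-\frac{pt}\rho\Big]+\frac{c_p}2t^2,
$$
$$
\Theta_0(x)=C_0+\frac{c_p}2\|y\|^2+\frac\mu2\|x\|^2-\frac{p(2\epsilon)^p}{\rho}\sum_{j=1}^Ny_j .
$$
Then $f(z^0+x)=F(x)+C_0+N(2\epsilon)^p$ for $y\ge0$, and (2.1) becomes (5.6).

The function $G''(t)=c_p[1-(1+t/\rho)^{p-2}]$ is nonnegative and nondecreasing. For $0\le t\le\rho$ it satisfies
$$
\frac{c_pt}{2\rho}\le G''(t)\le\frac{2c_pt}{\rho}.
$$
Since $1024a/\rho=512\mu/c_p\le1$, conditions (5.2) follow.

By (5.4) and $64\mu\le c_p/2$, for all $x$,
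$$
\Theta(z^0+x)\ge C_0+\frac\mu4\|x\|^2-\frac{p(2\epsilon)^p}{\rho}\sum_jy_j-16\mu a^2 .
$$
So the quadratic $\Theta$ is strongly convex. It is nonnegative for a large $C_0$ that does not depend on $(U,W)$. Its Hessian is constant, with norm at most $c_p+\frac12+8\mu\le1$. Thus $(A_\nu)$ holds with $L=\alpha=1$.

Finally, $\sqrt\mu$ is $\epsilon^{1/4-p/8}$ times a positive constant depending only on $p$. So (5.8) gives the exponent $(14+p)/8$.

*Part 2.* Put $\mu=2^{-10}\epsilon^{\nu/(1+\nu)}$, $z^0=0$ and $D=0$. Let $G$ be the even function on $\mathbb R$ with
$$
G(0)=G'(0)=0,\qquad G''(t)=\mu\min\{|t|/a,\ 256\}.
$$
It satisfies (5.2). Take
$$
\Theta_0(x)=2^{28}T\mu a^2+\sum_jG(y_j)+\frac\mu2\|x\|^2 .
$$
Then $f=\Theta=F+2^{28}T\mu a^2$, and (2.1) becomes (5.6). Since $G$ is even, (5.5) holds for all $x$, so $\Theta\ge0$.

We have $\|\nabla^2\Theta\|\le256\mu+\frac12+8\mu\le1$. The nonconstant part of $\nabla^2\Theta$ is diagonal with entries $G''(y_j)$, and
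$$
|G''(t)-G''(t')|\le256\mu\min\{1,|t-t'|/a\}\le256\mu^{1+\nu}(20\epsilon)^{-\nu}|t-t'|^\nu\le|t-t'|^\nu .
$$
Thus $(A_\nu)$ holds with $L=\alpha=1$. Since $\sqrt\mu=2^{-5}\epsilon^{\nu/(2+2\nu)}$, (5.8) gives the exponent $(4+3\nu)/(2+2\nu)$. $\square$

**Remark 5.1.** Part 1 is the result specific to the non-Lipschitz term. Part 2 shows that the other branch of (1.2) is also sharp. Its exponents at $\nu=0$ and $\nu=1$ are known from the unconstrained lower bounds of [3] and [15].

**Remark 5.2.** The dimension of the hard instances grows as $\epsilon\to0$, and in Part 1 the scale of $D$ depends on $\epsilon$. Theorem 5.1 therefore concerns bounds that are uniform over the class, as (4.1) is. It does not exclude faster rates for a fixed dimension or a fixed $D$, for randomized methods, or for methods that are given $\nabla^2\Theta$.

## References

[1] W. Bian and X. Chen, *Linearly constrained non-Lipschitz optimization for image restoration*, SIAM J. Imaging Sci., 8 (2015), pp. 2294–2322.

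[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *"Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions*, Proc. ICML, 2017.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, arXiv:1710.11606.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points II: first-order methods*, arXiv:1711.00841.

[5] X. Chen and Ph. L. Toint, *High-order evaluation complexity for convexly-constrained optimization with non-Lipschitzian group sparsity terms*, arXiv:1902.10767.

[6] X. Chen, Ph. L. Toint and H. Wang, *Partially separable convexly-constrained optimization with non-Lipschitzian singularities and its complexity*, arXiv:1704.06919.

[7] X. Chen, F. Xu and Y. Ye, *Lower bound theory of nonzero entries in solutions of $l_2$-$l_p$ minimization*, SIAM J. Sci. Comput., 32 (2010), pp. 2832–2852.

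[8] A. Cutkosky, H. Mehta and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, Proc. ICML, 2023.

[9] G. Haeser, H. Liu and Y. Ye, *Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary*, arXiv:1702.04300.

[10] R. Jiang, A. Mokhtari and F. Patitucci, *Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods*, Proc. STOC, 2025.

[11] X. Jiang, C. He, J. Li, M. Hong and S. Zhang, *LUR framework: solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates*, arXiv:2612.12556.

[12] H. Li and Z. Lin, *Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, arXiv:2201.11411.

[13] N. Marumo and A. Takeda, *Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians*, arXiv:2303.01073.

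[14] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[15] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438.

[16] *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, preprint, arXiv:2612.32206.
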